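\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\title{A Short Proof of Structure Preservation for a Discretization of 1D Nonlinear Port-Hamiltonian Distributed Parameter Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Van Huijgevoort, Weiland and Zwart discretize a conservative, possibly nonlinear, port-Hamiltonian system of two conservation laws on an interval by $N$ elements with four states each. Their main theorem says that the aggregated model inherits the Dirac structure and the Hamiltonian. This paper gives a short, self-contained proof, for their element and on any mesh. It rests on the product rule, the fundamental theorem of calculus, and the fact that a quadratic with three zeros vanishes. The projection in the theorem is given explicitly and is shown to map the distributed Dirac structure onto the discrete one.
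\end{abstract}

\section{Introduction}
\label{sec:intro}

A numerical model of a physical system need not obey the balance laws from which the system was derived. Geometric integrators \cite{HLW} and compatible finite elements \cite{AFW} are designed to retain such laws. For distributed port-Hamiltonian systems \cite{SM}, the power balance is encoded in a Dirac structure \cite{Courant}, and a discretization is asked to preserve this structure together with the stored energy.

Several families of methods do so. Discrete exterior calculus is used in \cite{Seslija}, partitioned finite elements in \cite{Cardoso,Toledo}, and a dual field formulation in \cite{Brugnoli}. Another line starts with the mixed element of Golo, Talasila, van der Schaft and Maschke \cite{Golo}. There the derivatives of the approximate efforts are approximate flows, and the efforts are reduced to their moments against the flows. Pseudo-spectral and weak variants appear in \cite{Moulla} and \cite{KML}. In the latter, the Dirac property follows from an image representation under a rank condition.

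The element of van Huijgevoort, Weiland and Zwart \cite{HWZ} belongs to this line and has an additional node at its mid-point. Their proof builds six matrices from ten shape functions and reduces power conservation to a matrix identity, which is left to computation. It also states a rank condition and the invertibility of a $6\times6$ matrix, and then applies the representation and composition theorems for Dirac structures (see \cite{Cervera}). We know of no other proof of their theorem.

The proof given here treats the whole interval at once and uses none of these steps. As in \cite{HWZ}, the system is conservative and the mesh is arbitrary. We show that (i) interconnecting the elements just makes the efforts continuous, (ii) the discrete efforts and flows are dual, by counting zeros, (iii) the discrete Dirac property follows from the same two facts as the distributed one, and (iv) nodal interpolation gives the required projection.

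The main observation is that, in one dimension, the flows determine the efforts by integration. The distributed Dirac structure is thus the graph of a skew-symmetric form on the \emph{flows}, and the aggregated model of \cite{HWZ} turns out to be the restriction of this form to a subspace. The general principle is not new. Egger \cite{Egger} showed that Galerkin restriction preserves the energy identity when the structure operator acts on the time derivative, and Buchfink, Glas and Zwart \cite{BGZ} develop this for systems with ports. That interpolation commutes with differentiation is also standard \cite{AFW}. Our contribution is to reduce the theorem of \cite{HWZ} to these ideas and one count of zeros. No result from the literature is used without proof.

Section~\ref{sec:pf} states the requirements and Section~\ref{sec:ph} describes the systems. The theorem is proved in Section~\ref{sec:disc}. Section~\ref{sec:ex} works out one element and Section~\ref{sec:concl} concludes. The appendix translates the notation of \cite{HWZ} into ours.

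\section{Problem formulation}
\label{sec:pf}

Let $\mathcal F$ and $\mathcal E$ be real linear spaces of \emph{flows} and \emph{efforts}. They are called \emph{dual} if they carry a non-degenerate bilinear pairing $\langle e\mid f\rangle$, the \emph{power}. For a subspace $\mathcal D\subset\mathcal F\times\mathcal E$, put
\[
\mathcal D^\perp:=\{(f,e)\in\mathcal F\times\mathcal E \mid
\langle e\mid \tilde f\rangle+\langle \tilde e\mid f\rangle=0
\text{ for all }(\tilde f,\tilde e)\in\mathcal D\}.
\]

\begin{defn}
The subspace $\mathcal D$ is a Dirac structure if $\mathcal D=\mathcal D^\perp$.
\end{defn}

A port-Hamiltonian system $\Sigma=(\mathcal D,H,\mathcal X,\mathcal F_e)$ consists of a Dirac structure, a Hamiltonian $H$ on a state space $\mathcal X$, and a space $\mathcal F_e$ of external flows $u$ with conjugate efforts $y$. Listing flows before efforts, its dynamics is
\begin{equation}
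\label{eq:dyn}
(-\dot x,u;\ \delta H(x),y)\in\mathcal D .
\end{equation}
An approximation $\Sigma_N$ of $\Sigma$, with Dirac structure $\mathbb D_N$ and Hamiltonian $H_N$, is to meet the two requirements of \cite{HWZ}.

\begin{itemize}
\item \textbf{Requirement 1.} There are finite-dimensional subspaces $\mathcal F_N\subset\mathcal F$ and $\mathcal E_N\subset\mathcal E$, dual under the restricted pairing, and a projection $\pi_N=(\pi_{\mathcal F},\pi_{\mathcal E})$ onto $\mathcal F_N\times\mathcal E_N$ such that
\[
\pi_N\mathcal D^\perp=\pi_N\mathcal D\ \subseteq\ \mathbb D_N=\mathbb D_N^\perp .
\]
The last orthogonal is taken in $\mathcal F_N\times\mathcal E_N$.
\item \textbf{Requirement 2.} The state space $\mathcal X_N$ of $\Sigma_N$ is a finite-dimensional subspace of $\mathcal X$, and $H_N=H$ on $\mathcal X_N$.
\end{itemize}

In \cite{HWZ} the projection is called canonical and is described by expansions in shape functions. We use those expansions, with coefficients fixed by integrals for the flows and by nodal values for the efforts.

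The following standard criterion will serve for both $\mathcal D$ and $\mathbb D_N$.

\begin{lem}
\label{lem:graph}
Let $\mathcal F$ and $\mathcal E$ be dual. A subspace $\mathcal D\subset\mathcal F\times\mathcal E$ is a Dirac structure if
(a) $\langle e\mid f\rangle=0$ for all $(f,e)\in\mathcal D$, and
(b) every $f\in\mathcal F$ occurs in a pair $(f,e)\in\mathcal D$.
\end{lem}

\begin{proof}
Applying (a) to the sum of two pairs gives $\mathcal D\subset\mathcal D^\perp$. Given $(f,e)\in\mathcal D^\perp$, choose $(f,\tilde e)\in\mathcal D$. Then $(0,e-\tilde e)\in\mathcal D^\perp$, so by (b) the effort $e-\tilde e$ annihilates $\mathcal F$. Hence $e=\tilde e$.
\end{proof}

\section{Port-Hamiltonian systems in state space coordinates}
\label{sec:ph}

\subsection{Lumped parameter systems}

A conservative port-Hamiltonian system of order $n$ in input-state-output form is a system with state $x\in\mathbb R^n$ for which \eqref{eq:dyn} reads
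\begin{equation}
\label{eq:iso}
\begin{bmatrix}-\dot x\\ y\end{bmatrix}
=S\begin{bmatrix}\delta H(x)\\ u\end{bmatrix},
\qquad S^\top=-S .
\end{equation}

\subsection{Distributed parameter systems}
\label{ssec:dist}

Let $Z=[0,\ell]$ and identify one-forms with their densities. Storage flows $f=(f^p,f^q)$ lie in $\mathcal W:=L^2(Z)^2$. Storage efforts $v=(v^p,v^q)$ lie in the space $\mathcal V$ of absolutely continuous pairs with derivative in $\mathcal W$. These are the spaces of \cite{KML}; they contain the piecewise polynomial shape functions of \cite{HWZ}, where no regularity class is fixed. The spaces $\mathcal F:=\mathcal W\times\mathbb R^2$ and $\mathcal E:=\mathcal V\times\mathbb R^2$ are dual under
\[
\langle (v,y)\mid(f,u)\rangle:=\langle v\mid f\rangle_Z+y^\top u,
\qquad
\langle v\mid f\rangle_Z:=\int_Z (v^pf^p+v^qf^q)\,\mathrm dz,
\]
since $\mathcal V$ is dense in $\mathcal W$. For $v\in\mathcal V$ define
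\[
Jv:=(\partial_zv^q,\ \partial_zv^p),\qquad
Uv:=(-v^q(0),\ v^p(\ell)),\qquad
Yv:=(-v^p(0),\ -v^q(\ell)).
\]
The system $\Sigma$ to be discretized is given by
\begin{equation}
\label{eq:D}
\mathcal D:=\{(Jv,Uv;\ v,Yv)\mid v\in\mathcal V\},
\qquad
H(x):=\int_Z\mathcal H(z,x(z))\,\mathrm dz .
\end{equation}
The state $x=(p,q)$ lies in a space $\mathcal X\subset\mathcal W$ that contains the piecewise polynomials. We assume that $H$ is differentiable on finite-dimensional spaces of these, so that the lumped dynamics makes sense. The density $\mathcal H$ is otherwise arbitrary. In particular, the splitting $\mathcal H=\mathcal H_p+\mathcal H_q$ assumed in \cite{HWZ} is not needed.

Two facts about $\mathcal D$ will be used. First, the product rule gives
\begin{equation}
\label{eq:power}
\langle v\mid Jv\rangle_Z=\big[v^pv^q\big]_0^\ell=-(Yv)^\top Uv .
\end{equation}
Second, for each $(f,u)\in\mathcal F$ the equations $Jv=f$, $Uv=u$ have the unique solution
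\begin{equation}
\label{eq:int}
v^p(z)=u_2-\int_z^\ell f^q,\qquad v^q(z)=-u_1+\int_0^z f^p .
\end{equation}

\begin{prop}[\cite{SM}]
\label{prop:D}
$\mathcal D$ is a Dirac structure.
\end{prop}

\begin{proof}
Equations \eqref{eq:power} and \eqref{eq:int} give (a) and (b) of Lemma~\ref{lem:graph}.
\end{proof}

\begin{rem}
\label{rem:label}
Two labellings of the boundary variables occur in \cite{HWZ}. One is $(Uv,Yv)$. The other takes $f^b=v^p|_{\partial Z}$ as flow and $e^b=-v^q|_{\partial Z}$ as effort, paired by the oriented boundary integral. Apart from the orientation sign, they differ by exchanging flow and effort at the left end, which does not change the power. Our projection fixes all four boundary variables, so Theorem~\ref{thm:main} holds in either labelling.
\end{rem}

\section{Discretization in 1D}
\label{sec:disc}

Partition $Z$ into $N$ \emph{elements} $Z_i=[a_i,b_i]$ with $a_i<b_i=a_{i+1}$, $a_1=0$ and $b_N=\ell$. The mid-point $m_i$ divides $Z_i$ into two \emph{cells}. The points $a_i,m_i,b_i$ are the \emph{nodes}.

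\subsection{The component systems}

The shape functions of \cite{HWZ} span the following spaces of pairs of functions on $Z_i$:
\begin{align*}
V_i&:=\{v\mid v^p\text{ is a polynomial of degree}\le2,\ \ v^q\text{ is continuous and affine on each cell}\},\\
W_i&:=JV_i=\{w\mid w^p\text{ is constant on each cell},\ \ w^q\text{ is affine}\}.
\end{align*}
The six nodal values are coordinates on $V_i$. The cell integrals of $Jv$ are differences of nodal values of $v$, so the four cell integrals are coordinates on $W_i$.

The $i$th component has state space $W_i$. Its storage efforts lie in $W_i^*$ and are the functionals $w\mapsto\langle v\mid w\rangle_{Z_i}$. With $U_i,Y_i$ defined like $U,Y$ but on $Z_i$, the component is
\begin{equation}
\label{eq:Di}
\mathcal D_i:=\{(Jv,U_iv;\ \langle v\mid\cdot\,\rangle_{Z_i},Y_iv)\mid v\in V_i\},
\qquad
H_i(x):=\int_{Z_i}\mathcal H(z,x(z))\,\mathrm dz .
\end{equation}
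In coordinates this is the definition in \cite{HWZ}; see the appendix. We do not assume that $\mathcal D_i$ is a Dirac structure. That will be the case $N=1$ of the theorem.

\subsection{Interconnection and duality}

The aggregated model has $H_N:=\sum_iH_i$ and $\mathbb D_N:=\mathcal D_1\sqcap\cdots\sqcap\mathcal D_N$. The composition $\sqcap$ joins neighbours through their ports $(f^b,e^b)$ at the common end point: the oriented flows sum to zero and the efforts agree. This says precisely that $v^p$ and $v^q$ are continuous there.

Accordingly, let $V\subset\mathcal V$ consist of the continuous pairs whose restriction to every $Z_i$ lies in $V_i$. Let $W:=W_1\times\cdots\times W_N\subset\mathcal W$, of dimension $4N$. Then
\begin{equation}
\label{eq:DN0}
\mathbb D_N=\{(Jv,Uv;\ \langle v\mid\cdot\,\rangle_Z,Yv)\mid v\in V\},
\end{equation}
where the storage effort is regarded as an element of $W^*$. We have $JV\subset W$, and for $f\in W$ the solution \eqref{eq:int} lies in $V$. Therefore
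\begin{equation}
\label{eq:onto}
v\mapsto(Jv,Uv)\quad\text{maps $V$ onto $W\times\mathbb R^2$.}
\end{equation}

Requirement 1 asks us to realize $W^*$ inside $\mathcal V$. For this we use
\[
V_0:=\{v\in V\mid Uv=0\}=V_0^p\times V_0^q .
\]
Functions in $V_0^p$ vanish at $\ell$ and functions in $V_0^q$ vanish at $0$. Each factor has dimension $2N$, as there are $2N+1$ nodes.

\begin{prop}
\label{prop:dual}
$V_0$ and $W$ are dual under $\langle\cdot\mid\cdot\rangle_Z$.
\end{prop}

\begin{proof}
By \eqref{eq:onto}, $W=JV_0=\partial_zV_0^q\times\partial_zV_0^p$. For $r\in V_0^p$ and $s\in V_0^q$ the product $rs$ vanishes at both ends of $Z$, so
\[
\beta(r,s):=\int_Z r\,\partial_zs=-\int_Z s\,\partial_zr .
\]
The $p$-part and the $q$-part of the pairing are thus given, up to sign, by the single form $\beta$. Its two spaces have equal dimension, so it suffices to show that $\beta(r,\cdot)=0$ implies $r=0$.

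The derivatives $\partial_zs$ include the indicator function of every cell. Hence $r$ has integral zero over every cell, and so has a zero inside every cell. On $Z_N$ these two zeros and $r(\ell)=0$ make three zeros of a polynomial of degree at most two. So $r=0$ on $Z_N$. Now $r(b_{N-1})=0$, and the same argument applies to $Z_{N-1},\dots,Z_1$ in turn.
\end{proof}

We identify $W^*$ with $V_0$. For $v\in\mathcal V$, let $Qv$ be the unique element of $V_0$ with
\[
\langle Qv\mid w\rangle_Z=\langle v\mid w\rangle_Z\qquad\text{for all }w\in W .
\]
Then $Q$ is a projection onto $V_0$, and \eqref{eq:DN0} becomes
\begin{equation}
\label{eq:DN}
\mathbb D_N=\{(Jv,Uv;\ Qv,Yv)\mid v\in V\}.
\end{equation}
For $v\in V$ we have $Jv\in W$, so \eqref{eq:power} gives
\begin{equation}
\label{eq:powerN}
\langle Qv\mid Jv\rangle_Z+(Yv)^\top Uv=0 .
\end{equation}

\subsection{State space representation}

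\begin{prop}
\label{prop:ss}
In dual bases of $W$ and $V_0$, the dynamics \eqref{eq:dyn} defined by $\mathbb D_N$ and $H_N$ has the form \eqref{eq:iso} with $n=4N$.
\end{prop}

\begin{proof}
Given $e\in V_0$ and $u\in\mathbb R^2$, let $c\in V$ be the constant pair $(u_2,-u_1)$. An element $v\in V$ has $Uv=u$ if and only if $v-c\in V_0$, and in that case $Qv=v-c+Qc$. So $v=e+c-Qc$ is the unique element of $V$ with $Qv=e$ and $Uv=u$. By \eqref{eq:DN}, $\mathbb D_N$ is the graph of the linear map $S:(e,u)\mapsto(Jv,Yv)$. It is skew-symmetric by \eqref{eq:powerN}.
\end{proof}

\subsection{The aggregated model}

We identify $W$ with $\mathbb R^{4N}$ through the cell integrals.

\begin{thm}[{\cite[Theorem 1]{HWZ}}]
\label{thm:main}
Let $\Sigma$ be the conservative system \eqref{eq:D}. For every $N>0$ and every partition of $Z$ into $N$ intervals, $\Sigma_N=(\mathbb D_N,H_N,\mathbb R^{4N},\mathbb R^2)$ is a port-Hamiltonian system of order $4N$ that meets Requirements 1 and 2. Moreover, $\pi_N\mathcal D=\mathbb D_N$.
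\end{thm}

\begin{proof}
\emph{Dirac structure.} The subspaces $\mathcal F_N:=W\times\mathbb R^2$ and $\mathcal E_N:=V_0\times\mathbb R^2$ are dual by Proposition~\ref{prop:dual}. Equations \eqref{eq:powerN} and \eqref{eq:onto} give (a) and (b) of Lemma~\ref{lem:graph}, so $\mathbb D_N=\mathbb D_N^\perp$. The order is $4N$ by Proposition~\ref{prop:ss}.

\emph{Projection.} Let $I:\mathcal V\to V$ be the projection that keeps the nodal values, and $P:\mathcal W\to W$ the projection that keeps the cell integrals. Define
\[
\pi_{\mathcal F}(f,u):=(Pf,u),\qquad \pi_{\mathcal E}(v,y):=(QIv,y).
\]
These are projections onto $\mathcal F_N$ and $\mathcal E_N$, because $P$ fixes $W$ while $I$ and $Q$ both fix $V_0$. Since $v$ and $Iv$ agree at the nodes, they have the same boundary values, and $Jv$ and $JIv$ have the same cell integrals. Thus $PJv=JIv$ and
\[
\pi_N(Jv,Uv;\ v,Yv)=(JIv,UIv;\ QIv,YIv).
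\]
As $v$ runs through $\mathcal V$, $Iv$ runs through $V$. Comparing \eqref{eq:D} with \eqref{eq:DN} gives $\pi_N\mathcal D=\mathbb D_N$. Together with Proposition~\ref{prop:D}, this proves Requirement 1.

\emph{Hamiltonian.} For $x\in\mathcal X_N:=W\subset\mathcal X$ we have
$H_N(x)=\sum_i\int_{Z_i}\mathcal H(z,x(z))\,\mathrm dz=H(x)$,
which is Requirement 2.
\end{proof}

\begin{rem}
\label{rem:k}
The position of $m_i$ inside $Z_i$ was never used. More generally, divide each element into $k\ge1$ cells and let $v^p$ have degree at most $k$, with $v^q$ still affine on each cell. The proof is unchanged, with $k+1$ zeros in Proposition~\ref{prop:dual}, and the order is $2kN$. The case $k=1$ is the affine element of \cite{Golo}. So the requirements as stated in Section~\ref{sec:pf} can also be met without a mid-point, contrary to a closing comment in \cite{HWZ}.
\end{rem}

\section{Example}
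\label{sec:ex}

This section is an illustration and is not part of the proof. Consider a lossless transmission line on $Z=[0,1]$ with $\mathcal H=\frac12(p^2+q^2)$, and let $N=1$. In terms of the cell integrals $p=(p_1,p_2)$ and $q=(q_1,q_2)$,
\[
H_N=p_1^2+p_2^2+\tfrac12(q_1+q_2)^2+\tfrac23(q_1-q_2)^2 .
\]
The dual coordinates $e^p=(e_1,e_2)$ are the cell averages of the current $v^p$. The quadratic with these averages and with $v^p(1)=u_2$ satisfies
\[
v^p(0)=2e_1-2e_2+u_2,\qquad v^p(\tfrac12)=\tfrac14e_1+\tfrac54e_2-\tfrac12u_2 .
\]
This determines $\dot q$ and $y_1$, and the skew-symmetry of $S$ supplies the other equations:
\[
\begin{aligned}
\dot q&=Ge^p+gu_2, & y_1&=h^\top e^p-u_2,\\
\dot p&=-G^\top e^q+hu_1, & y_2&=g^\top e^q+u_1,
\end{aligned}
\qquad
G=\tfrac14\begin{bmatrix}7&-13\\1&5\end{bmatrix},\quad
g=\tfrac32\begin{bmatrix}1\\-1\end{bmatrix},\quad
h=\begin{bmatrix}-2\\2\end{bmatrix}.
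\]
Here $e^p=\partial H_N/\partial p$ and $e^q=\partial H_N/\partial q$, and one checks directly that $\dot H_N=y^\top u$. A different density $\mathcal H$ changes only $H_N$.

\section{Conclusions}
\label{sec:concl}

For conservative systems on an interval, the aggregated model of \cite{HWZ} is obtained by restricting the flows of the distributed model to a subspace and testing the efforts against that subspace. Its Dirac property then comes from the product rule and one integration, exactly as for the distributed model. The specific element enters only through nodal interpolation and the count of zeros in Proposition~\ref{prop:dual}.

The argument uses one space dimension in an essential way, through \eqref{eq:int}. It says nothing about higher dimensions or about convergence as $N\to\infty$.

\appendix
\section{Correspondence with the shape functions}

This appendix confirms that \eqref{eq:Di} is the component of \cite{HWZ}. On an element $[a,b]$ put $t=(z-a)/(b-a)$. The shape functions constructed in Appendix A of \cite{HWZ} are
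\[
\begin{array}{c|ccc|cc}
 & \omega_a&\omega_m&\omega_b&\omega_{am}&\omega_{mb}\\ \hline
p&(1-t)^2&4t(1-t)&t^2&2\cdot\mathbf 1_{[0,1/2]}\,\mathrm dt&2\cdot\mathbf 1_{[1/2,1]}\,\mathrm dt\\
q&1-t&1-|2t-1|&t&(3-4t)\,\mathrm dt&(4t-1)\,\mathrm dt
\end{array}
\]
The second branch of $\omega_m^q$ is misprinted there; the table gives the function prescribed by its normalization. The first three columns form a basis of $V_i$. The last two form the basis of $W_i$ whose coordinates are the cell integrals.

Let $\mathbf v\in\mathbb R^6$ be the coefficient vector of $v\in V_i$. The component of \cite{HWZ} is the set of all $(M_f\mathbf v,M_u\mathbf v;\,M_e\mathbf v,M_y\mathbf v)$, where the four matrices have the following meaning.
\begin{itemize}
\item In the conservative case, $M_f\mathbf v$ lists the increments of $v^q$ and $v^p$ over the two cells. These are the coordinates of $Jv$.
\item $M_e\mathbf v$ lists the integrals of $v$ against the four one-forms. These are the dual coordinates of $\langle v\mid\cdot\,\rangle_{Z_i}$.
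\item The boundary matrix $M_6$ of \cite{HWZ} is $\operatorname{diag}(-1,0,1)$. Hence $M_u\mathbf v=(-v^q(a),v^p(b))=U_iv$ and $M_y\mathbf v=(-v^p(a),-v^q(b))=Y_iv$.
\end{itemize}
This is \eqref{eq:Di}. In the same coordinates, $P$ and $I$ are the flow and effort expansions of \cite{HWZ}, and $Q$ is the passage from $\mathbf v$ to $M_e\mathbf v$ on each element.

\end{document}
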